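# INVEXITY, DUALITY AND RATIOS OF CONVEX AND CONCAVE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider locally semiconvex (for example, $C^2$) vector functions, ordered by a cone with interior. A coercive function $f$ on $\mathbf R^n$, $n\ne4,5$, satisfies the multiplier condition for cone-invexity if and only if, at every strictly feasible level $z$, a change of variables turns $f-z$ into a cone-convex function divided by a positive concave function. Under the same hypotheses and a constraint qualification, Wolfe duality is characterized by such ratios with one denominator, and Mond–Weir duality by ratios with two. Under a Palais–Smale condition and a second-order condition, the one-denominator form is obtained at the optimal level itself, in any separable Hilbert space. Finally, a $C^2$ program in $\mathbf R^n$ with compact feasible set, a constraint qualification, and a single, regular, Kuhn–Tucker point is, in suitable coordinates, the minimization of a strongly convex function over a convex set. The number of constraints is arbitrary, and may be infinite.

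2020 *Mathematics subject classification*: 90C26, 90C32, 90C46.

## 1. Introduction

Sufficiency of the Kuhn–Tucker conditions, and the duality theorems of Wolfe and of Mond and Weir [16], hold for many problems

$$\text{Minimize } f_0(x)\quad\text{subject to } -g(x)\in S$$

which are not convex. The usual explanation is invexity [9], [3]. Craven and Glover [5] characterized cone-invexity by Lagrange multipliers, and Martin [14] characterized Kuhn–Tucker sufficiency and weak Wolfe duality by modified invex inequalities. These criteria do not say what the functions look like.

Recognizable classes were asked for in [5], and two constructions were offered. A cone-convex function may be composed with a change of variables (class (II)), or divided by a suitable positive function (class (III)). It was also noted there that no cone of such ratios was apparent in which numerator and denominator both vary.

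Must a well-behaved problem, conversely, come from a convex one? For one function without constraints there are global normal forms, due to Grüne, Sontag and Wirth [8] and to Boumal, Criscitiello and Rebjock [1]. With constraints, convexifiability has served as a hypothesis (see [4], [6]), and no global converse seems to have been published.

Here we show that the two constructions, used together and without a sign restriction on the numerator, supply such a converse. The data are locally semiconvex, and the cone is any closed convex cone with interior.

(a) For coercive functions on $\mathbf R^n$, $n\ne4,5$, the multiplier form of cone-invexity is equivalent to a representation by convex–concave ratios (Theorem 3). So are Wolfe duality and Mond–Weir duality, each taken with a constraint qualification (Theorem 4). No nondegeneracy is assumed. For $n=5$ the statement of Theorem 3 is equivalent to the smooth four-dimensional Poincaré conjecture.

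(b) At a regular minimum, under a Palais–Smale condition, weak and strict converse Wolfe duality give the representation at the optimal level itself, in every separable Hilbert space (Theorem 5).

(c) In every finite dimension, a $C^2$ problem with compact feasible set and a constraint qualification is convex in suitable coordinates near that set, provided that its Kuhn–Tucker point is unique and regular (Theorem 6).

These are existence theorems. The coordinates depend on the problem and on the level, and no algorithm for finding them is claimed.

## 2. Definitions and symbols

Let $X$ be a real separable Hilbert space, of finite or infinite dimension, with open unit ball $U$, and let $X_0\subset X$ be open. *Smooth* means $C^\infty$, and all charts and diffeomorphisms are smooth. Smooth partitions of unity exist on $X_0$ [13].

Let $Z$ be a normed space, $K\ne Z$ a closed convex cone in $Z$, and $e\in\operatorname{int}K$. Then $B=\{r\in K^*:re=1\}$ is a bounded, weak* compact, convex base of the dual cone $K^*$. Write $z\le0$ for $-z\in K$, and $z<0$ for $-z\in\operatorname{int}K$. These mean respectively that $rz\le0$, and that $rz<0$, for all $r\in B$.

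A function $h$ on a convex set is *$K$-convex* if $rh$ is convex for each $r\in B$. A continuous $h:X_0\to Z$ is *$K$-semiconvex* if each point lies in an open ball on which $h+C|\cdot|^2e$ is $K$-convex, for some constant $C$. It is *strongly $K$-convex* if $X_0$ is convex and these local constants can be taken negative. All $C^2$ functions, and all continuous $K$-convex functions, are $K$-semiconvex.

For $K$-semiconvex $h$, the functions $rh$ $(r\in B)$ are locally Lipschitz, uniformly in $r$. They are quasidifferentiable, with $(rh)'(x,v)=\max\{\langle w,v\rangle:w\in\partial(rh)(x)\}$. Set

$$J(x)=\{(r,w):r\in B,\ w\in\partial(rh)(x)\},\qquad \mu(x)=\max_{r\in B}rh(x).$$

In a ball as above, $(r,w)\in J(x)$ exactly when, for all $y$ in the ball,

$$rh(y)\ge rh(x)+\langle w,y-x\rangle-C|y-x|^2.\tag{1}$$

Call $h$ *coercive* if the sets $\{\mu\le c\}$ are compact. Three elementary facts will be used.

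**(F1)** The set $J(x)$ is convex. If $x_i\to x$ and $(r_i,w_i)\in J(x_i)$, then a subnet converges, weak* in $r$ and weakly in $w$, to some $(r,w)\in J(x)$, and along it $r_ih(x_i)\to rh(x)$. In particular $J(x)$ is compact. This follows from (1) and the local Lipschitz bound.

**(F2)** If a continuous function $\phi$ on an open interval is touched from below, at each point, by a $C^2$ function whose second derivative there is at least $2c$, then $\phi(t)-ct^2$ is convex. Indeed, for $c'<c$, the sum of $\phi(t)-c't^2$ and an affine function has no local maximum. With (1), this shows that semiconvexity survives changes of variables and multiplication by smooth positive functions. The usual chain and product rules hold.

**(F3)** Along a $C^1$ curve $x(t)$, for almost all $t$,
$$\frac d{dt}\mu(x(t))=\langle w,\dot x(t)\rangle$$
for every $(r,w)\in J(x(t))$ with $rh(x(t))=\mu(x(t))$. Indeed $\mu$ is locally Lipschitz, and the right side of (1) touches it from below. Likewise $\nabla\mu=w$ wherever $\mu$ is differentiable.

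Suppose that $Z=Z_1\times\dots\times Z_k$ and $K=K_1\times\dots\times K_k$, with $K_j\ne Z_j$; the choice $k=1$ is always available. Call $h=(h_1,\dots,h_k)$ a *$k$-ratio* if

$$h_j=(\alpha_j/\beta_j)\circ\varphi\qquad(j=1,\dots,k),\tag{2}$$

where $\varphi$ is a diffeomorphism of $X_0$ onto $U$, each $\alpha_j$ is continuous and $K_j$-convex, and each $\beta_j$ is smooth, positive and concave.

Let $h(a)\le0$. Call $h$ *regular* at $a$ if, in some chart with $a$ as origin, and for some $\varepsilon>0$,

$$rh-\varepsilon|\cdot|^2\text{ is convex on }\{|x|<\varepsilon\}\text{ whenever }r\in B\text{ and }rh(0)\ge-\varepsilon.\tag{3}$$

This is automatic when $h(a)<0$. Lemma 4 derives it from a second-order condition.

The programming problem is

$$(P)\qquad \underset{x\in X_0}{\text{Minimize}}\ f_0(x)\quad\text{subject to }-g(x)\in S,$$

where $S\ne Y$ is a closed convex cone with interior in a normed space $Y$. Semidefinite and semi-infinite constraints are included. For $(P)$ put $f=(f_0,g)$, $K=\mathbf R_+\times S$ and $r=(r_0,\lambda)$. Let $E$ be the feasible set and $c_0$ the optimal value. The Wolfe and Mond–Weir duals are

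$$(D_W)\qquad\text{Maximize } f_0(u)+\lambda g(u)\quad\text{subject to }\lambda\in S^*,\ 0\in\partial(f_0+\lambda g)(u);$$

$$(D_M)\qquad\text{Maximize } f_0(u)\quad\text{subject to }\lambda\in S^*,\ 0\in\partial(f_0+\lambda g)(u),\ \lambda g(u)\ge0.$$

*Weak duality* means that no feasible value of the dual exceeds $c_0$. A *Kuhn–Tucker point* is a point $u\in E$ such that some $(u,\lambda)$ is feasible for $(D_M)$. The constraint qualification at $u\in X_0$ is

$$(CQ)\qquad\text{no nonzero }\lambda\in S^*\text{ has }0\in\partial(\lambda g)(u)\text{ and }\lambda g(u)\ge0.$$

At feasible points this is the Mangasarian–Fromovitz condition. It holds at every $u$ if $g$ is $S$-invex and $g(\bar x)<0$ for some $\bar x$.

## 3. Star-convex functions

The change of variables in this section is $y=x/p(x)$, a nonlinear form of the Charnes–Cooper substitution [2]. The first lemma provides functions $p$ which are as convex as may be required.

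**LEMMA 1.** *Let $\Omega\subset X$ be open and star-shaped about $0$, and let $M:\Omega\to\mathbf R_+$ be locally bounded. There is a smooth $p>0$, with $p'(0)=0$, such that on $\Omega$*

$$d(x):=p(x)-p'(x)x>0,\qquad p''(x)(v,v)\ge M(x)\,d(x)\,|v|^2,\tag{4}$$

*and $x\mapsto x/p(x)$ is a diffeomorphism of $\Omega$ onto $U$.*

PROOF. Write $\mathcal Lq$ for the quadratic form $v\mapsto q''(v,v)-M(q-q'x)|v|^2$. It is linear in $q$. Choose $\delta>0$ so that the ball $|x|\le\delta$ lies in $\Omega$, with $2M\delta^2\le1$ on it.

Let $P$ be smooth and even, with $P(t)=|t|$ for $|t|\ge1$, and with $P''$ constant near $0$, and positive and nonincreasing on $[0,1)$. Put $p_0(x)=\delta P(t)$, where $t=|x|/\delta$, and $d_0=p_0-p_0'x$. Then $d_0=0$ for $t\ge1$, while for $t<1$

$$0<d_0=\delta\int_t^1sP''(s)\,ds\le\delta P''(t).$$

The radial eigenvalue of $p_0''$ is $P''(t)/\delta$, and the tangential one is $P'(t)/(\delta t)\ge P''(t)/\delta$. Hence $\mathcal Lp_0\ge\frac12p_0''$ on $\Omega$.

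Now fix $b\in\Omega$ with $|b|\ge\delta$. Put $\theta=b/|b|$, and write $x=s\theta+x^\perp$ with $x^\perp\perp\theta$. Choose $T>|b|$ with $T\theta\in\Omega$, and set

$$Q(x)=s+\Lambda|x^\perp|^2,\qquad H=\{x:s\ge0,\ Q(x)\le T\}.$$

The segment $[0,T\theta]$ is compact. So for large $\Lambda$ we have $H\subset\Omega$, $M$ is bounded on $H$, and $|x^\perp|\le\delta/4$ on $H$.

Let $G(\tau)=\exp(-A/\tau)$ for $\tau>0$, and $G(\tau)=0$ otherwise, where $A\ge\max(T^2,2T)$. On $(0,T]$ we have $G\le G'$ and $G''\ge(A-2T)T^{-2}G'$. Put

$$q(x)=\zeta(s)\,G(T-Q(x)),$$

where $\zeta\ge0$ is smooth, $\zeta=0$ for $s\le0$, and $\zeta=1$ for $s\ge\delta/4$. Then $q$ vanishes off $H$, each of its derivatives is bounded, $q'(0)=0$, and $q(b)>0$.

On $H\cap\{|x|>\delta/2\}$ we have $s>\delta/4$, so $\zeta=1$ and $\delta/4\le Q'x\le2T$. There

$$q-q'x=G+G'\,Q'x\ge q,\qquad \mathcal Lq\ge G'\left[(A-2T)T^{-2}(Q'v)^2-C_1|v|^2\right],$$

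with $C_1=2\Lambda+(1+2T)\sup_HM$. On the same set $p_0''$ uniformly controls the component of $v$ orthogonal to $x$. Since $x$ and $Q'$ are bounded there and $Q'x\ge\delta/4$, it follows that

$$|v|^2\le C_2\left[(Q'v)^2+p_0''(v,v)\right].$$

Neither constant depends on $A$, so we can arrange that $(A-2T)T^{-2}\ge C_1C_2$. On $|x|\le\delta/2$, both $p_0''$ and $d_0$ have positive lower bounds. Therefore, for some constant $C_b$,

$$\mathcal Lq\ge-C_b\,p_0'',\qquad q-q'x\ge-C_b\,d_0\qquad\text{on }\Omega.\tag{5}$$

By separability, countably many such functions $q_i$, belonging to points $b_i$, have positivity sets which cover $\Omega\cap\{|x|\ge\delta\}$. Choose $c_i>0$ with $\sum c_iC_{b_i}\le\frac12$ and $c_i\|q_i\|_{C^i}\le2^{-i}$. Then $p=p_0+\sum c_iq_i$ is smooth and positive on $X$, and $p'(0)=0$. By (5), $\mathcal Lp\ge0$, and $d\ge d_0/2>0$ for $|x|<\delta$. At the other points of $\Omega$ every term of $d$ is nonnegative, and one is positive. This proves (4).

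A ray meets $\Omega$ in $\{t\theta:0\le t<t^*\}$, where $|\theta|=1$, and there $t/p(t\theta)$ has derivative $d/p^2>0$. It tends to $1$ as $t\to t^*$, because $p-|x|$ is continuous, bounded, and zero off $\Omega$. So $x/p(x)$ maps $\Omega$ bijectively onto $U$. Its derivative $v\mapsto p^{-1}(v-p^{-1}(p'v)x)$ is invertible, since $d\ne0$. ∎

Consider any smooth $p>0$ with $d>0$. Let $x(t)$ be a curve for which $y=x/p(x)$ is affine in $t$. Put $v=\dot x$, $\beta=1/p(x)$ and $\kappa=p''(v,v)/d$. Differentiating $y=\beta x$ twice gives $\beta\ddot x+2\dot\beta v+\ddot\beta x=0$. Hence, for any real $C^2$ function $m$, the second derivative of $\beta\,m(x)$ is $\beta m''(v,v)+\ddot\beta(m-m'x)$. Taking $m=p$ gives $\ddot\beta=-\beta\kappa$. Therefore

$$\frac{d^2}{dt^2}\big(\beta\,m(x)\big)=\beta\left[m''(v,v)+\kappa\,(m'x-m)\right],\tag{6}$$

$$\frac{d^2}{dt^2}m(x)=m''(v,v)+\kappa\,m'x+\frac2p(p'v)(m'v).\tag{7}$$

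**THEOREM 1.** *Let $h$ be $K$-semiconvex on an open set $\Omega$ which is star-shaped about $0$. Let $h(0)\le0$, let (3) hold in the given coordinates, and let*

$$rh(x)+(rh)'(x,-x)<0\qquad(r\in B,\ 0\ne x\in\Omega).\tag{8}$$

*Then $h=(\alpha/\beta)\circ\varphi$ is a $1$-ratio, with $\alpha$ strongly $K$-convex, $\varphi(0)=0$ and $\beta'(0)=0$.*

PROOF. Let $M(x)$ be the least positive integer with the following property: each $rh$ $(r\in B)$ is touched from below at $x$ by a quadratic function $m$ which satisfies, at $x$,

$$m'x-m\ge0,\qquad m''(v,v)+M(x)(m'x-m)|v|^2\ge\varepsilon|v|^2 .$$

We check that $M$ is finite and locally bounded. Condition (8) says that $\langle w,x\rangle-rh(x)>0$ on $J(x)$. By (F1) this quantity has a positive lower bound near any nonzero point, so the minorant in (1) serves there.

Near $0$ there are two cases. If $rh(0)<-\varepsilon$, the uniform Lipschitz bound gives $\langle w,x\rangle-rh(x)\ge\varepsilon/2$, and (1) serves again. If $rh(0)\ge-\varepsilon$, then (3) allows $-C$ to be replaced by $\varepsilon$ in (1), and $m'x-m\ge0$ by (8) and $h(0)\le0$.

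Take $p$ from Lemma 1. Put $\varphi(x)=x/p(x)$, $\beta=(1/p)\circ\varphi^{-1}$ and $\alpha=(h/p)\circ\varphi^{-1}$. Then $\kappa\ge M|v|^2$, so $\ddot\beta\le0$ along every line, and $\beta$ is concave. Also $\beta'(0)=0$. By (6), along every line $r\alpha$ is touched from below at each point by a function with second derivative at least $\varepsilon\beta|v|^2$. Since $|\dot y|\le\|\varphi'(x)\|\,|v|$, (F2) shows that $\alpha$ is strongly $K$-convex. ∎

REMARK 1. Condition (8) is a strict vector form of star-convexity [17]. The same monotonicity along rays underlies Grimmer's radial duality [7].

The functions in Theorem 1 which vanish at $0$ and take values in $K$ are closed under sums and positive multiples. They satisfy $r(h(x)-h(u))\ge(rh)'(u,-u)$, so they share the kernel $\eta(x,u)=-u$. This is a cone of invex ratios in which both $\alpha$ and $\beta$ vary (compare the remark in [5, Section 3]), at the price of a change of variables tied to the denominator.

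## 4. Coercive functions

To reach (8) from a multiplier condition, we build a vector field and then straighten it.

**LEMMA 2.** *Let $h=(h_1,\dots,h_k)$ be $K$-semiconvex, and let $u\in X_0$. Suppose that no $r\in B$ satisfies*

$$0\in\partial(rh)(u),\qquad r_jh_j(u)\ge0\quad(j=1,\dots,k).\tag{9}$$

*Then there are $\nu\in(0,\infty)^k$ and $v\in X$ such that, for all $x$ near $u$,*

$$\sum_j\nu_j\,r_jh_j(x)+\langle w,v\rangle<0\qquad\text{for all }(r,w)\in J(x).\tag{10}$$

*If also $k=1$ and $h(u)\le0$, then $h(u+tv)<0$ for small $t>0$.*

PROOF. The set $\{((r_jh_j(u))_j,w):(r,w)\in J(u)\}$ is convex and weakly compact, and it misses the closed cone $\mathbf R^k_+\times\{0\}$. Strict separation gives (10) at $u$ with $\nu\ge0$, and a small perturbation makes every $\nu_j$ positive. By (F1) the inequality persists near $u$. For the last statement, $\exp(\nu t)\,\mu(u+tv)$ is strictly decreasing for small $t$, by (F3). ∎

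The next lemma is a standard device; compare [21], [8], [1].

**LEMMA 3.** *Let $V$ be a smooth vector field on $X_0$, equal to $-x$ in a chart $\chi$ with origin $a$. Suppose that every trajectory exists for all $t\ge0$ and tends to $a$. Then some diffeomorphism $\Phi$, equal to $\chi$ near $a$, maps $X_0$ onto an open set star-shaped about $0$, and carries $V$ to the field $-x$.*

PROOF. Let $F_t$ be the flow. For large $t$, locally uniformly in $x$, the point $\Phi(x)=\exp(t)\,\chi(F_t(x))$ does not depend on $t$. So $\Phi$ is a local diffeomorphism. It is injective because each $F_t$ is. The identity $\Phi(F_s(x))=\exp(-s)\,\Phi(x)$, for $s\ge0$, gives the rest. ∎

One result from topology is needed.

**(T)** *If $n\ne4,5$, a compact smooth $n$-manifold $N$ whose interior is diffeomorphic to $\mathbf R^n$ is diffeomorphic to the closed ball.*

Such an $N$ is contractible and embeds in $\mathbf R^n$. For $n\ge3$ its boundary is simply connected, since $\mathbf R^n$ is simply connected at infinity. So (T) follows from [15, §9, Proposition A] for $n\ge6$, from Alexander's theorem [10, Theorem 1.1] for $n=3$, and from the classification of curves and surfaces for $n\le2$.

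**THEOREM 2.** *Let $X_0=\mathbf R^n$, $n\ne4,5$. Let $h=(h_1,\dots,h_k)$ be $K$-semiconvex and coercive, with $h(\bar x)<0$ for some $\bar x$. Then $h$ is a $k$-ratio if and only if (9) has no solution $(u,r)\in X_0\times B$.*

PROOF. (Necessity) Let (2) hold, and let $(u,r)$ solve (9). Put $y=\varphi(u)$ and $c_j=r_jh_j(u)\ge0$. The function

$$\Psi=\sum_j\frac{r_j\alpha_j-c_j\beta_j}{\beta_j(y)}$$

is convex, vanishes at $y$, and has there the same directional derivatives as $rh\circ\varphi^{-1}$. Hence $\Psi\ge0$ on $U$. But $\Psi(\varphi(\bar x))<0$, a contradiction. This part uses neither coercivity nor the dimension.

(Sufficiency) *Step 1: a descent field.* By Lemma 2 and a partition of unity, there are smooth $V$ and $\nu_j>0$ such that (10) holds at each $x$, with $v=V(x)$ and $\nu=\nu(x)$. By (F1), its left side has a negative upper bound on each compact set.

The maximum defining $\mu(x)$ is attained at some $r$ with only one nonzero block, say the $j$th. For such $r$ the left side of (10) is $\nu_j\mu+\langle w,V\rangle$. Since $\{\mu\le0\}$ is compact, there is $\sigma>0$ such that these numbers $\langle w,V\rangle$ have a negative upper bound on each compact subset of $\{\mu\ge-\sigma\}$. By (F3) and coercivity, every trajectory of $V$ exists for all $t\ge0$ and reaches $\{\mu\le-\sigma\}$.

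*Step 2: a trapping ball.* By (F3), $\langle\nabla\mu,V\rangle$ has a negative upper bound almost everywhere on $\{-\sigma<\mu<0\}$. So a sufficiently fine mollification $\tilde\mu$ of $\mu$ satisfies

$$|\tilde\mu-\mu|<\sigma/8\ \text{ on }\{\mu\le0\},\qquad\langle\nabla\tilde\mu,V\rangle<0\ \text{ on }\{-3\sigma/4\le\mu\le-\sigma/4\}.$$

Let $N=\{\mu\le0,\ \tilde\mu\le-\sigma/2\}$. This is a compact smooth domain which contains $\{\mu\le-\sigma\}$. On it $\mu<-3\sigma/8$, and $V$ points strictly inward along $\partial N$.

Each trajectory starting outside $N$ therefore crosses $\partial N$ exactly once. The flow of a complete positive multiple of $V$ then exhibits $\mathbf R^n$ as $N$ with an open collar attached. Hence $\operatorname{int}N$ is diffeomorphic to $\mathbf R^n$, and by (T) we may identify $N$ with a ball $\{|y|\le1\}$. Let $a$ be its centre.

*Step 3: a single sink.* Both $V$ and the field $-y$ strictly decrease $|y|$ on a collar of $\partial N$ in $N$. Interpolate between them on this collar, and use $-y$ inside it. All trajectories of the new field, again called $V$, tend to $a$.

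Choose $\nu$ again so that (10) holds. The old $\nu$ serves outside $N$ and near $\partial N$. A large constant, the same for all $j$, serves on $N$, since $\mu<-3\sigma/8$ there. The choice $\nu_j=1$ serves near $a$, since $V(a)=0$. A partition of unity gives smooth positive $\nu_j$, equal to $1$ near $a$.

*Step 4: the denominators.* By Lemma 3 we may suppose that $h$ is defined on a star-shaped open set, that $h(0)<0$, and that $V(x)=-x$. Put

$$\gamma_j(x)=\exp\int_0^1\big(1-\nu_j(tx)\big)\,\frac{dt}t .$$

This function is smooth and positive, and $\gamma_j'x=(1-\nu_j)\gamma_j$. For $0\ne r_j\in K_j^*$, (10) gives

$$\gamma_jr_jh_j+(\gamma_jr_jh_j)'(x,-x)=\gamma_j\left[\nu_jr_jh_j+(r_jh_j)'(x,-x)\right]<0.$$

Also $-\gamma_j+\gamma_j'x=-\nu_j\gamma_j<0$. So the function

$$(\gamma_1h_1,\dots,\gamma_kh_k,-\gamma_1,\dots,-\gamma_k)$$

satisfies (8) for the cone $K\times\mathbf R^k_+$, and it is strictly negative at $0$. Theorem 1 gives $\gamma_jh_j=(\alpha_j/\beta)\circ\varphi$ and $-\gamma_j=(-\beta_j/\beta)\circ\varphi$, with $\alpha_j$ $K_j$-convex and $-\beta_j$ convex. Each $\beta_j$ is smooth and positive, and division gives (2). ∎

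The multiplier condition of Craven and Glover is

$$\big[\,r\in K^*,\ 0\in\partial(rf)(u)\,\big]\ \Rightarrow\ rf(x)\ge rf(u)\ \text{ for all }x.\tag{11}$$

Every $K$-invex function satisfies it. For differentiable $f$ it is equivalent to $K$-invexity under a closed-cone hypothesis, which always holds when $K=\mathbf R^m_+$ [5, Remark 3].

**THEOREM 3.** *Let $f:\mathbf R^n\to Z$ be $K$-semiconvex and coercive, with $n\ne4,5$. Then (11) holds at every $u$ if and only if $f-z$ is a $1$-ratio for every $z\in f(\mathbf R^n)+\operatorname{int}K$.*

PROOF. Each such $h=f-z$ satisfies the hypotheses of Theorem 2. If (11) holds and $0\in\partial(rh)(u)$ with $r\in B$, then $rh(u)\le rh(\bar x)<0$. So (9) has no solution.

If (11) fails, there are $r\in B$, $u$ and $x$ with $0\in\partial(rf)(u)$ and $c=rf(u)-rf(x)>0$. Then $(u,r)$ solves (9) for $z=f(x)+ce$. ∎

**THEOREM 4.** *In $(P)$, let $X_0=\mathbf R^n$, $n\ne4,5$. Let $f$ be $K$-semiconvex and coercive, and let $g(\bar x)<0$ for some $\bar x$.*

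(a) *The function $(f_0-c,g)$ is a $1$-ratio for every $c>c_0$ if and only if $(CQ)$ holds everywhere and weak duality holds for $(D_W)$.*

(b) *It is a $2$-ratio, with blocks $f_0-c$ and $g$, for every $c>c_0$ if and only if $(CQ)$ holds everywhere and weak duality holds for $(D_M)$.*

*When these conditions hold, the dual concerned attains its maximum, which equals $c_0$.*

PROOF. By coercivity $(P)$ has a minimizer $a$. Either representation makes $g$ a $1$-ratio, and so implies $(CQ)$, by the necessity part of Theorem 2. We may therefore assume $(CQ)$ throughout.

Lemma 2, applied to $g$ at $a$, gives points arbitrarily near $a$ with $g<0$. So Theorem 2 applies to $h=(f_0-c,g)$ for each $c>c_0$. By $(CQ)$, a solution of (9) has $r_0>0$, and we rescale it to have $r_0=1$. For $k=1$, solutions are then exactly the feasible points of $(D_W)$ with value at least $c$. For $k=2$ they are exactly the feasible points of $(D_M)$ with value at least $c$. This proves (a) and (b).

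Finally, $(f_0-c_0,g)$ is nowhere strictly negative. By Lemma 2 and $(CQ)$, $a$ is a Kuhn–Tucker point. This gives a feasible point of each dual with value $c_0$. ∎

REMARK 2. (i) The proofs work in any dimension in which the conclusion of (T) is true, and that conclusion is also necessary for Theorem 3. Given $N$ as in (T), write $\mathbf R^n=N\cup(\partial N\times[0,\infty))$. Let $f=0$ on $N$, and $f=t\exp(-1/t)$ on $\partial N\times\{t\}$ for $t>0$. This function is smooth, coercive and invex. If $f-1$ is a $1$-ratio, then $\{f\le1\}$, which is a copy of $N$, is diffeomorphic to the smooth convex body $\{\alpha\le0\}$. Hence $N$ is a ball.

(ii) For $n=5$ that conclusion is equivalent to the smooth four-dimensional Poincaré conjecture. Every homotopy $4$-sphere bounds a contractible manifold [12], whose interior is $\mathbf R^5$ [19]. Conversely $\partial N$ is always a homotopy sphere, and $N$ is a ball if $\partial N$ is standard [15, §9]. The same exceptional dimensions occur in [8]. They disappear if two variables are added, since Theorem 2 applies to $h(x)+|x'|^2e$, with $x'\in\mathbf R^2$.

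(iii) Separate scaling of the components, as in Step 4, is the idea behind V-invexity [11], [4].

## 5. Regular minima

We return to a separable Hilbert space $X$ and an arbitrary open $X_0$. Coercivity is replaced by the following Palais–Smale condition, which it implies.

**(PS)** Each set $\{\mu\le c\}$ is closed in $X$. A sequence $(x_i)$ in such a set has a convergent subsequence whenever there are $(r_i,w_i)\in J(x_i)$ with $|w_i|\to0$ and $\liminf r_ih(x_i)\ge0$.

**THEOREM 5.** *Let $h$ be $K$-semiconvex on $X_0$ and satisfy* (PS)*, and let $\min\mu=\mu(a)=0$. The following are equivalent.*

(i) *$h$ is regular at $a$, and the conditions $r\in B$, $0\in\partial(rh)(u)$, $rh(u)\ge0$ imply $u=a$.*

(ii) *$h=(\alpha/\beta)\circ\varphi$ is a $1$-ratio, where $\alpha$ is strongly $K$-convex and $\beta$ has a maximum at $\varphi(a)$.*

PROOF. [(ii) ⇒ (i)] Let $r\in B$, $0\in\partial(rh)(u)$ and $c=rh(u)\ge0$. As in Theorem 2, the strictly convex function $r\alpha-c\beta$ has minimum $0$ at $\varphi(u)$. It is nonpositive at $\varphi(a)$, so $u=a$.

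For regularity use the chart $\varphi-\varphi(a)$, and put $\gamma=1/\beta$, so that $\gamma'(0)=0$. Let $rh(a)\ge-\varepsilon$ and $|y|<\varepsilon$. Then $r\alpha$ is touched from below at $y$ by a quadratic $m$ with $m''=c_1I$, $|m'(y)|\le C$ and $|m(y)|\le C\varepsilon$. Here $c_1>0$ and $C$ do not depend on $r$, $y$ or the small number $\varepsilon$. Hence $(\gamma m)''(y)=c_1\gamma(0)I+O(\varepsilon)$, and (F2) gives (3).

[(i) ⇒ (ii)] Let $V_0$ be the field $-x$ in a chart where (3) holds. If $rh(0)\ge-\varepsilon$, then for small $x$ and $w\in\partial(rh)(x)$,

$$rh(x)-\langle w,x\rangle\le rh(0)-\varepsilon|x|^2\le-\varepsilon|x|^2.\tag{12}$$

For the other $r\in B$, the left side is at most $-\varepsilon/2$ when $x$ is small. Choose $\rho>0$ so that these estimates hold, and $V_0$ is bounded, on $\{|u-a|<2\rho\}$. Let $D\subset\{|u-a|<\rho\}$ be an open ball about $a$ in the chart.

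For each integer $l\ge0$ there is $\delta_l\in(0,1]$ such that

$$|u-a|\ge2\rho,\quad\mu(u)\le l,\quad(r,w)\in J(u),\quad rh(u)\ge-\delta_l\qquad\Rightarrow\qquad|w|\ge\delta_l .$$

Otherwise (PS) and (F1) would give a point contradicting (i).

Given $u$ with $|u-a|\ge2\rho$, put $l=\lceil\mu(u)\rceil$ and $L=(l+1)/\delta_l$. The minimax theorem [18] gives

$$\min_{|v|\le L}\ \max_{J(u)}\big(rh(u)+\langle w,v\rangle\big)=\max_{J(u)}\big(rh(u)-L|w|\big)\le-\delta_l .$$

Take a minimizing $v$. By (F1) there is a ball about $u$, of radius less than $\rho$, on which $|\mu-\mu(u)|<1$ and $\max_{J(x)}(rh(x)+\langle w,v\rangle)\le-\delta_l/2$.

Combine these constant fields with $V_0$ by a partition of unity. The resulting smooth field $V$ equals $V_0$ on $D$. Only finitely many values of $l$ contribute on a set $\{\mu\le c\}$. So $V$ is bounded on that set, and for some $\sigma_c>0$,

$$rh(x)+\langle w,V(x)\rangle\le-\sigma_c\qquad(\mu(x)\le c,\ x\notin D,\ (r,w)\in J(x)).$$

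The left side is also negative on $D\setminus\{a\}$.

Since $\mu\ge0$, (F3) shows that $\mu$ does not increase along trajectories. Each trajectory therefore stays in a closed subset of $X$, contained in $X_0$, on which $V$ is bounded, and so exists for all $t\ge0$. Outside $D$ we have $\dot\mu\le-\sigma_c$. Hence the trajectory enters $D$, and tends to $a$.

Lemma 3 now gives coordinates in which (3) and (8) hold, and Theorem 1 gives (ii). ∎

REMARK 3. If $a$ solves $(P)$, then $h=(f_0-c_0,g)$ has $\min\mu=\mu(a)=0$. Given $(CQ)$ everywhere, the second part of (i) is weak duality for $(D_W)$ together with strict converse duality.

Write $\alpha=(\alpha_0,\alpha_1)$ in (ii). Then $\varphi$ carries $E$ and $a$ to the feasible set and the solution of the convex problem of minimizing $\alpha_0$ subject to $-\alpha_1\in S$. Moreover $h-z=((\alpha-\beta z)/\beta)\circ\varphi$ has a $K$-convex numerator for each $z\in K$. So one chart serves for all relaxations of $(P)$.

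The next test for regularity uses a quadratic substitution, in the manner of Craven's second-order conditions for invexity [3].

**LEMMA 4.** *Let $X$ or $Z$ have finite dimension, let $h$ be $C^2$, and let $h(a)\le0$. Suppose that exactly one $\bar r\in B$ has $\bar rh(a)=0$ and $\bar rh'(a)=0$, and that $\bar rh''(a)(v,v)\ge c|v|^2$ with $c>0$. Then $h$ is regular at $a$.*

PROOF. Every continuous quadratic form is a difference of two nonnegative ones. So $h''(a)(v,v)=\sum q_i(v)z_i$, a finite sum with $z_i\in Z$ and continuous quadratic forms $q_i\ge0$. With $B_0=\{r\in B:rh(a)=0\}$, the minimax theorem gives

$$\sup_{\xi\in X}\ \min_{r\in B_0}r\big(z_i+h'(a)\xi\big)=\bar rz_i .$$

Given $\tau>0$, choose $\xi_i$ with $r(z_i+h'(a)\xi_i)>\bar rz_i-\tau$ on $B_0$. By compactness these inequalities hold for all $r\in B$ with $rh(a)\ge-\varepsilon$, if $\varepsilon$ is small. Put $\psi(x)=a+x+\frac12\sum q_i(x)\xi_i$. For these $r$, and small $\tau$,

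$$r(h\circ\psi)''(0)(v,v)\ge c|v|^2-\tau\sum q_i(v)\ge\tfrac12c|v|^2 .$$

Continuity of $(h\circ\psi)''$ gives (3), after $\varepsilon$ is reduced. ∎

The last theorem assumes nothing about stationary points outside $E$, and it leaves the values of the objective unchanged.

**THEOREM 6.** *In $(P)$, let $X=\mathbf R^n$, with $n$ arbitrary, and let $f$ be $C^2$. Let $E$ be compact and nonempty, and let $(CQ)$ hold on $E$. The following are equivalent.*

(i) *$(P)$ has only one Kuhn–Tucker point, and $h=(f_0-c_0,g)$ is regular there.*

(ii) *There is a diffeomorphism $\varphi$, from an open neighbourhood of $E$ onto an open subset of $\mathbf R^n$, such that $\varphi(E)$ is convex and the following holds at each of its points. The function $f_0\circ\varphi^{-1}$, and each function $\lambda g\circ\varphi^{-1}$ $(0\ne\lambda\in S^*)$ which vanishes at that point, has a positive definite Hessian there.*

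PROOF. By Lemma 2 and $(CQ)$, a minimizer $a$ of $(P)$ is a Kuhn–Tucker point.

[(ii) ⇒ (i)] Work in the new coordinates. Let $u$ be a Kuhn–Tucker point with multiplier $\lambda$, and let $x$ be feasible. On the segment $[u,x]$ we have $\lambda g\le0=\lambda g(u)$. So $f_0'(u)(x-u)=-\lambda g'(u)(x-u)\ge0$. By strict convexity, $u$ is the unique minimizer. Condition (3) follows from the Hessian conditions and the compactness of $B$.

[(i) ⇒ (ii)] *Step 1: star-shaped coordinates.* The set

$$\mathcal A=\{(x,r):x\in E,\ r=(r_0,\lambda)\in B,\ \lambda g(x)=0\}$$

is compact. For $u\in E\setminus\{a\}$, apply Lemma 2, with $k=1$, to $(f_0-f_0(u),g)$. It gives $v$ such that $rf'(x)v<0$ for $(x,r)\in\mathcal A$ with $x=u$, and hence, by compactness, with $x$ near $u$.

On $\mathcal A$ we have $rh(x)\ge0$, so $rh(a)\ge-\varepsilon$ when $x$ is near $a$. By (12), the field $-x$ of the regular chart has the same descent property near $a$, except at $a$ itself. A partition of unity gives a smooth field $V$ on $X_0$, equal to this field near $a$, with $rf'(x)V(x)<0$ whenever $(x,r)\in\mathcal A$ and $x\ne a$.

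Along a trajectory through a point of $E\setminus\{a\}$, the nearly active functions $\lambda g$, with $(0,\lambda)\in B$, initially decrease, and the others stay negative. So $E$ is forward invariant. On $E\setminus\{a\}$ the function $f_0$ decreases strictly, so all trajectories in the compact set $E$ tend to $a$.

Apply Lemma 3 to the open basin of attraction of $a$. We may then suppose that $a=0$, that $E$ is star-shaped, and that $rf'(x)x>0$ for $(x,r)\in\mathcal A$, $x\ne0$.

*Step 2: a radial substitution.* Write $t=|x|$ and $m=rf$. By (3) and compactness, there are positive constants $\rho,c,\sigma,C,R$ such that on $\mathcal A$

$$t\le R,\qquad|m'|,\ \|m''\|\le C,\qquad m''\ge cI\ \text{ if }t\le2\rho,\qquad m'x\ge\sigma\ \text{ if }t\ge\rho .$$

Let $G(t)=\exp(-A/(t-\rho))$ for $t>\rho$, and $G(t)=0$ otherwise. Then $G'\ge AG/R^2$ for $t\le R$. Put $d=\exp(-\Lambda G)$, and define a radial function $p=p(t)$ by

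$$p(0)=1,\qquad p_t(t)=-\int_0^t\frac{d'(s)}s\,ds .$$

Then $p-tp_t=d>0$, so $x\mapsto x/p$ is a diffeomorphism onto its image. It is the identity for $t\le\rho$. Also $p\ge1$, and for $\rho\le t\le R$,

$$(1-d)/R\le p_t\le(1-d)/\rho,\qquad p_t^2\le\Lambda G/\rho^2 .$$

Split $v$ into its radial part $v_1$ and its tangential part $v_2$. Since $(1-d)/d\ge\Lambda G$,

$$\kappa=\frac{\Lambda G'}t|v_1|^2+\frac{p_t}{td}|v_2|^2\ \ge\ \Lambda G\left(\frac A{R^3}|v_1|^2+\frac1{R^2}|v_2|^2\right).$$

The last term of (7) has absolute value at most

$$2Cp_t|v_1||v|\le\frac c2|v|^2+\frac{2C^2}{c\rho^2}\Lambda G|v_1|^2 .$$

Fix $A$ so that $\sigma A/R^3\ge2C^2/(c\rho^2)+\sigma/R^2$. On $\mathcal A$, for $t\ge\rho$, the right side of (7) is then at least

$$m''(v,v)-\frac c2|v|^2+\frac{\sigma\Lambda G}{R^2}|v|^2 .$$

For $t\le2\rho$ this is at least $\frac c2|v|^2$. For $t\ge2\rho$ it is positive definite once $\Lambda$ is large, because $G(t)\ge G(2\rho)>0$. This proves the Hessian conditions in (ii).

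*Step 3: convexity of the feasible set.* Near each of its points, $\varphi(E)$ is defined by the nearly active inequalities $\lambda g\circ\varphi^{-1}\le0$, with $(0,\lambda)\in B$. By compactness these functions are all convex on one small ball. So $\varphi(E)$ is closed, connected and locally convex. By the Tietze–Nakajima theorem [20], such a subset of $\mathbf R^n$ is convex. ∎

**COROLLARY.** *Consider a $C^2$ problem in $\mathbf R^n$ with constraints $g_i\le0$ $(i=1,\dots,m)$. Suppose that the feasible set is compact and satisfies the Mangasarian–Fromovitz condition at every point. Suppose that there is exactly one Kuhn–Tucker pair $(a,\lambda)$, and that $(f_0+\lambda g)''(a)$ is positive definite on $\{v:g_i'(a)v=0\text{ whenever }\lambda_i>0\}$. Then one change of variables, defined near the feasible set, makes that set convex and makes $f_0$ strongly convex on it.*

PROOF. Replace $g_i$ by $(\exp(Lg_i)-1)/L$, with $L>0$. This changes neither $E$, nor $(CQ)$ on $E$, nor the Kuhn–Tucker pairs. The Hessian of the Lagrangean at $a$ gains the term $L\sum\lambda_i(g_i'(a)v)^2$, so it is positive definite for large $L$. Apply Lemma 4 and Theorem 6. ∎

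## 6. Examples

(i) In [5, Section 6], the function $x^3+y^3$ is minimized subject to $x^2+y^2-4\le0$ and $y-x+2\le0$. The Kuhn–Tucker equations are

$$3x^2+2\lambda_1x=\lambda_2,\qquad 3y^2+2\lambda_1y=-\lambda_2 .$$

On $E$ we have $x\ge0$. If $x>0$, the first equation gives $\lambda_2>0$, and the second then gives $\lambda_1>0$ and $y<0$. But the only point with $x>0$ where both constraints are active is $(2,0)$. So the only Kuhn–Tucker point is $(0,-2)$, with $\lambda=(3,0)$.

The Hessian of the Lagrangean there is $\operatorname{diag}(6,-6)$, which is positive on the $x$-axis. The constraints are convex and strictly feasible. By the Corollary the problem is convex in suitable coordinates near $E$.

However, the origin, with $\lambda=0$, is feasible for both duals, and has value $0>-8$. So $(f_0-c,g)$ is not a ratio on $\mathbf R^2$ for $-8<c\le0$.

(ii) In any separable Hilbert space let $f_0=|x|^2$ and $g=(|x|^2-1)^2-2$. Then $f_0'x-f_0=|x|^2$ and $g'x-g=3|x|^4-2|x|^2+1>0$, and (3) holds. By Theorem 1, $f$ is a $1$-ratio. But $g$ has a strict local maximum at $0$, so it is not invex. The denominator therefore cannot be taken constant, or even affine.

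(iii) On $\mathbf R$, minimize $-x^3-x$ subject to $x-1\le0$. Here $c_0=-2$, and stationarity means $\lambda=3u^2+1$. Feasibility for $(D_M)$ forces $u\ge1$, so weak duality holds for $(D_M)$. The point $u=0$ gives $(D_W)$ the value $-1$. Thus, for $-2<c\le-1$, the function $(f_0-c,g)$ is a $2$-ratio but not a $1$-ratio.

(iv) Coercivity cannot be omitted from Theorem 3. The function $f=(x^2y-x-1)^2+(x^2-1)^2$ is invex, with minimizers $(-1,0)$ and $(1,2)$ (see [1]). Since $f(0,y)=2$, the set $\{f<1\}$ is disconnected. So $f-1$ is not a ratio.
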